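\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{notation*}{Notation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BSE}{\mathcal{P}^{BSE}}
\newcommand{\REE}{\mathcal{P}^{REE}}
\newcommand{\DYN}{\mathcal{P}^{DYN}}

\begin{document}

\title{Stable Outcomes and Turnover in Games:\\ A Noncooperative Foundation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{koh} shows that the Bayes stable equilibria of a finite game are its rational expectations equilibria under all expansions of the players' information. We extend this static characterization to Nash equilibria of a discounted dynamic game in which states and signals follow an arbitrary exogenous process and players receive reports about each other's actions. For any discount factor $\beta\in(0,1)$, the long-run outcomes of equilibria with zero turnover coincide with the Bayes stable equilibria in every game if and only if each player's reports statistically identify her rivals' actions and no single report rules any of those actions out. We also treat markets that keep changing. If reports are identifying and have a common support, and the action profile changes with long-run frequency at most $h$, then the equilibrium conditions fail by at most a constant times
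\[
\min\Big\{1,\ h\log(2/h)+hH^{3/2}\min\{H,\log(2/h)\}^{1/2}\Big\},\qquad H=1/(1-\beta).
\]
A single two-player game attains this order for all $h$ and $\beta$. The bound yields an outer identified set that is characterized by linear programs.
\end{abstract}

\section{Introduction}

Firms that could change their decisions often leave them in place for years. An analyst who sees such persistence would like to conclude that each firm is best responding to what its rivals do, given whatever their decisions reveal. \citet{koh} formalizes this conclusion as \emph{Bayes stable equilibrium}. His main theorem says that, for a basic game $G$ and a baseline information structure $S$,
\begin{equation}
\BSE(G,S)=\bigcup_{S^{*}\succsim_{E}S}\REE(G,S^{*}).\label{eq:koh}
\end{equation}
That is, the Bayes stable predictions are those of rational expectations equilibria in which the players may know more than $S$.

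The right side of (\ref{eq:koh}) is itself a reduced form. Outcomes come from a function of everyone's signals, and not from individual strategies. Information arrives once, the state never moves, and a firm that considers a deviation expects no reaction. Each of these features could matter. A patient firm may stay put because it fears retaliation or wants to hide what it knows, and actual markets never stop changing altogether. The first open question in the conclusion of \citet{koh} is to give his solution concepts a noncooperative foundation.

We provide one. Players choose actions at every date and discount the future by $\beta\in(0,1)$. The state and the players' signals follow any exogenous process that agrees with $(G,S)$ at each date. After each date, every player receives a possibly noisy report about the actions taken. Realized payoffs are not observed separately. We admit all Nash equilibria, with no Markov or myopia restriction, and classify them by \emph{turnover}: the long-run frequency with which the action profile changes.

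Our first result (Theorem \ref{thm:main}) replaces the right side of (\ref{eq:koh}) by the long-run predictions of all equilibria with zero turnover. The equality then holds in every game if and only if reports have two properties. A player can tell her rivals' actions apart from many reports, and she can never exclude any of them from one report. Arbitrarily little full-support noise added to public observation delivers both properties. Exact observation violates the second, because it allows threats that are never carried out. Equation (\ref{eq:koh}) is the special case in which the state is fixed and no outside news about it arrives after the first date (Corollary \ref{cor:ree}).

Our second result concerns positive turnover, which (\ref{eq:koh}) does not cover. Write $H=1/(1-\beta)$ and
\begin{equation}
\Phi(h,\beta)\equiv\min\Big\{1,\ h\log(2/h)+hH^{3/2}\min\{H,\log(2/h)\}^{1/2}\Big\}.\label{eq:Phi}
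\end{equation}
If reports are identifying and the report profile has the same support under all action profiles, then an equilibrium with turnover at most $h$ violates the Bayes stable equilibrium conditions by at most a constant times $\Phi(h,\beta)$ (Theorem \ref{thm:upper}). One fixed game with two players, two actions and two states attains this order for every $h$ and $\beta$ (Theorem \ref{thm:lower}). As $\beta\to1$, the worst-case violation in that game vanishes if and only if
\begin{equation}
h=o\Big((1-\beta)^{3/2}\big/\sqrt{\log(1/(1-\beta))}\Big).\label{eq:threshold}
\end{equation}
Thus it is not enough that changes be rare over the firms' planning horizon, which would require only $h=o(1-\beta)$.

These results describe where play settles when it does settle. We do not claim that every equilibrium has low turnover. In games without a Bayes stable equilibrium, our monitoring conditions imply that none has zero turnover.

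\subsubsection*{Related Literature}

The closest work is \citet{koh}. His theorem adapts Theorem 1 of \citet{bm} to the rational expectations approach of \citet{radner79} and \citet{liu}; see also \citet{mp}. To show that every Bayes stable equilibrium is attained, we use his public-signal construction. Our contribution is the opposite inclusion, the exact condition under which it holds, and its sharp quantitative form. \citet{mr} characterize the outcomes of multistage games across information structures by dynamic obedience conditions. We ask when low turnover reduces dynamic incentives to static conditions.

Learning foundations for equilibrium include \citet{jordan}, whose players are myopic, and \citet{kl}, whose limit is an approximate equilibrium of the repeated game. \citet{puy} study limits of repeated rational expectations equilibria in exchange economies.

Our bounds build on the theory of repeated games with imperfect monitoring. It is familiar from that theory that full-support noise forces punishments to occur on the equilibrium path. \citet{sw23} bound deviation gains in complete information games by monitoring precision and on-path payoff variance, and \citet{sw25} obtain rates of convergence to efficiency. From these two papers we take the idea of summing one-shot incentive constraints into a likelihood-ratio martingale and controlling its tails. The deviation that we use for this purpose also appears in \citet{pru}. Our bound differs in allowing incomplete information and in depending on turnover, which can be small when payoff variance is large. Our lower bound uses review strategies \citep{radner85,amp}, in particular threshold tests with single-peaked increments as in \citet{matsushima}. It also uses the logarithmic error rate for filtering a slowly moving Markov chain, due to \citet{kz}; we prove the simple version that we need.

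Section \ref{sec:model} describes the model and the exact characterization. Section \ref{sec:approx} treats positive turnover. Section \ref{sec:id} draws the consequences for identification, and Section \ref{sec:conclusion} concludes. Appendix \ref{sec:proofs} contains the proofs.

\begin{notation*}
$\Delta(\mathcal{Y})$ is the set of distributions on a finite set $\mathcal{Y}$, and distances between distributions are in the $\ell_{1}$ norm. Logarithms are natural unless a base is shown. $\I\{\cdot\}$ is the indicator function.
\end{notation*}

\section{Model\label{sec:model}}

\subsection{Bayes Stable Equilibrium}

There are $I\ge2$ players. A basic game $G$ consists of a finite state space $\mathcal{E}$, a full-support prior $\psi$, finite action sets $\A_{i}$ with at least two elements each, and payoffs $u_{i}:\A\times\mathcal{E}\to\mathbb{R}$, where $\A=\times_{i}\A_{i}$. Let $B\equiv\max_{i}(\max u_{i}-\min u_{i})$. An information structure $S$ consists of finite signal sets $\T_{i}$ and a map $\pi:\mathcal{E}\to\Delta(\T)$. An expansion $S^{*}\succsim_{E}S$ gives each player an additional signal, arbitrarily correlated with everything else.

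For $\mu\in\Delta(\mathcal{E}\times\T\times\A)$, a player $i$ and a deviation rule $d:\T_{i}\times\A\to\A_{i}$, put
\[
R_{i,d}(\mu)\equiv\E_{\mu}\big[u_{i}(d(t_{i},a),a_{-i},\eps)-u_{i}(a,\eps)\big],\qquad R(\mu)\equiv\max_{i,d}R_{i,d}(\mu).
\]
We call $R(\mu)\in[0,B]$ the \emph{regret} of $\mu$. It is the most that a player could gain by revising her action after seeing her signal and the whole action profile.

\begin{defn}[\citealp{koh}]
$\BSE(G,S)$ is the set of distributions of the form $\mu(\eps,t,a)=\psi(\eps)\pi(t|\eps)\sigma(a|\eps,t)$ with $R(\mu)=0$. $\REE(G,S)$ is the subset for which $\sigma$ can be chosen not to depend on $\eps$.
\end{defn}

\subsection{The Dynamic Game}

Dates are $n=0,1,2,\dots$. The following notion is the dynamic counterpart of an expansion.

\begin{defn}[Information flow]
An \emph{information flow} for $(G,S)$ is a stochastic process $\omega=(\eps_{n},t_{n},z_{n})_{n\ge0}$ such that $(\eps_{n},t_{n})$ has distribution $\psi(\eps)\pi(t|\eps)$ for every $n$. Here $z_{n}=(z_{i,n})_{i=1}^{I}$ is a profile of additional signals from arbitrary finite sets.
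\end{defn}

Dependence across dates and players is unrestricted. The state may move, and signals may concern its past or its future. The flows that are constant over time are exactly the expansions of $S$.

A \emph{monitoring technology} is a map $q:\A\to\Delta(\times_{i}\mathcal{Y}_{i})$, where each $\mathcal{Y}_{i}$ is a finite set of reports. Let $q_{i}(\cdot|a)$ be the marginal on $\mathcal{Y}_{i}$. Reports may be public or private.

Nature draws $\omega$ at the outset. At date $n$, player $i$ observes $(t_{i,n},z_{i,n})$, and the players simultaneously choose $a_{n}\in\A$. A report profile $y_{n}$ is then drawn from $q(\cdot|a_{n})$, independently of $\omega$ and of the past given $a_{n}$, and player $i$ observes $y_{i,n}$. Players recall their signals, actions and reports, and observe nothing else. Player $i$ maximizes $\E\sum_{n}\beta^{n}u_{i}(a_{n},\eps_{n})$, where $\beta\in(0,1)$. An \emph{equilibrium} is a Nash equilibrium of this game in behavior strategies.

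Given an equilibrium, let $\mu_{n}$ be the distribution of $(\eps_{n},t_{n},a_{n})$ and let $h_{n}\equiv\Pr(a_{n}\ne a_{n-1})$. In a population of independent markets, these are the cross-section at date $n$ and the share of markets whose outcome has just changed.

\begin{defn}[Turnover and dynamic predictions]
The \emph{turnover} of an equilibrium is $\limsup_{N}N^{-1}\sum_{n=1}^{N}h_{n}$. Its \emph{long-run predictions} are the limit points of $N^{-1}\sum_{n<N}\mu_{n}$. Given $\beta$ and $q$, the set $\DYN(G,S;h)$ collects the long-run predictions of all equilibria with turnover at most $h$, across all information flows for $(G,S)$.
\end{defn}

\begin{defn}[Monitoring]
The technology $q$ is \emph{identifying} if, for each $i$ and $a_{i}$, the distributions $q_{i}(\cdot|a_{i},a_{-i})$, $a_{-i}\in\A_{-i}$, are pairwise distinct. It is \emph{inconclusive} if, for each $i$ and $a_{i}$, these distributions all have the same support. It has \emph{common support} if the support of $q(\cdot|a)$ does not depend on $a$.
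\end{defn}

Common support implies that $q$ is inconclusive. For instance, suppose that a public report equals $a$ with probability $1-\eta$ and is uniform on $\A$ otherwise. This technology is identifying and has common support for every $\eta\in(0,1)$.

\begin{example}[Two-player entry game]\label{ex:entry}
Each of two firms chooses $a_{i}\in\{0,1\}$. The state $\eps\in\{-1,1\}$ is uniform, and the baseline signals are uninformative. Payoffs are $u_{1}=a_{1}\eps-a_{2}$ and $u_{2}=0$. Thus firm 1 wants to operate in the good state and is hurt by the presence of firm 2, which is indifferent. Each firm privately receives a report in $\{0,1\}$ that equals its rival's action with probability $2/3$. The two reports are independent given the actions. This technology is identifying and has common support. $\blacksquare$
\end{example}

\subsection{Dynamic Informational Robustness}

\begin{thm}[Dynamic informational robustness]\label{thm:main}
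Fix the action sets, a discount factor $\beta\in(0,1)$ and a monitoring technology $q$. The equality
\[
\BSE(G,S)=\DYN(G,S;0)
\]
holds for every basic game $G$ with these action sets and every information structure $S$ if and only if $q$ is identifying and inconclusive.
\end{thm}

The inclusion ``$\subseteq$'' holds for every $q$. The players are publicly told an action profile at date zero and repeat it forever. Doing so remains optimal after a player's own deviations, so this inclusion involves no threats.

The inclusion ``$\supseteq$'' has two parts. First, when the profile seldom changes, recent reports reveal it with high probability. A player can therefore carry out any rule $d$ almost perfectly. Second, following $d$ for one date multiplies the probability of each report to a rival by at most a fixed factor. If rivals were likely to react to the deviation, they would also react with non-negligible probability to noise, and turnover would be positive. The argument covers punishment and signaling together, since both work through changes in later actions.

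The theorem has implications for a single cross-section and for rational expectations equilibrium. Call a flow \emph{closed} if $(\eps_{n},t_{n})=(\eps,t)$ is constant over time and $(z_{n})_{n\ge0}$ is independent of $\eps$ given $t$. In a closed flow, players can learn about each other's signals but receive no outside news about the state.

\begin{cor}[Cross-sections and rational expectations]\label{cor:ree}
Suppose that $q$ is identifying and inconclusive.
\begin{enumerate}
\item In any equilibrium with $h_{n}\to0$, every limit point of $(\mu_{n})$ belongs to $\BSE(G,S)$. This applies whenever actions are eventually constant almost surely.
\item The long-run predictions of zero-turnover equilibria under closed flows are exactly $\REE(G,S)$.
\end{enumerate}
\end{cor}

Part 2 shows how Theorem \ref{thm:main} contains (\ref{eq:koh}). The union in (\ref{eq:koh}) is the part of $\DYN(G,S;0)$ generated by closed flows for expansions of $S$, and the constant flows used for ``$\subseteq$'' are of this kind.

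\subsection{Relationship to Other Solution Concepts}

If reports are conclusive, the folk theorem logic of off-path punishment can sustain constant play that is not Bayes stable. This problem disappears if players are myopic, meaning that each action maximizes the current expected payoff. In that case identification alone suffices, and exact observation is allowed (see the end of Appendix \ref{app:main}).

If reports are not identifying, weaker static concepts emerge. Say that $q$ has \emph{resolution} $f=(f_{i})_{i=1}^{I}$, where $f_{i}$ is a function on $\A_{-i}$, if for all $i$, $a_{i}$, $a_{-i}$ and $a_{-i}'$,
\[
q_{i}(\cdot|a_{i},a_{-i})=q_{i}(\cdot|a_{i},a_{-i}')\iff f_{i}(a_{-i})=f_{i}(a_{-i}').
\]

\begin{thm}[Coarse monitoring]\label{thm:coarse}
Suppose that $q$ is inconclusive and has resolution $f$. Then $\mu\in\DYN(G,S;0)$ if and only if $\mu$ has marginal $\psi\pi$ on $\mathcal{E}\times\T$ and $R_{i,d}(\mu)\le0$ for every $i$ and every rule $d$ that depends only on $(t_{i},a_{i},f_{i}(a_{-i}))$.
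\end{thm}

Injective $f_{i}$ give Bayes stable equilibrium. Constant $f_{i}$ give the Bayes correlated equilibrium of \citet{bm}, which \citet{magnolfi} use for estimation. Which of the two describes a stable market thus depends on what firms can eventually tell apart, and not on their patience.

\section{Approximately Stable Outcomes\label{sec:approx}}

\subsection{A Bound on Regret}

Three constants summarize the monitoring technology. Let $\rho\in(0,1)$ be an upper bound on
\[
\sum_{y_{i}}\sqrt{q_{i}(y_{i}|a_{i},a_{-i})\,q_{i}(y_{i}|a_{i},a_{-i}')}
\]
over all $i,a_{i},a_{-i},a_{-i}'$ for which the two distributions differ. If $q$ is inconclusive, let $L\ge1$ be the smallest number such that $q_{i}(y_{i}|a_{i},a_{-i}')\le Lq_{i}(y_{i}|a_{i},a_{-i})$ always holds. If $q$ has common support, let $\bar{L}\ge1$ be the smallest number such that $q(y|a_{i}',a_{-i})\le\bar{L}q(y|a)$ always holds.

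\begin{thm}[Regret and turnover]\label{thm:upper}
Suppose that $q$ is identifying and inconclusive. For every $(G,S)$, $\beta\in(0,1)$, $h\in(0,1]$ and $\mu\in\DYN(G,S;h)$,
\begin{equation}
R(\mu)\le Bh\left(2+\frac{\log(|\A|/h)}{\log(1/\rho)}+\Gamma\right)\label{eq:upper}
\end{equation}
with $\Gamma=3ILH^{2}\log(2/h)$. If $q$ has common support, then (\ref{eq:upper}) also holds with
\[
\Gamma=\bar{L}H^{3/2}\min\{H,\log(2/h)\}^{1/2},
\]
and hence $R(\mu)\le CB\,\Phi(h,\beta)$ for a constant $C$ that depends only on $q$.
\end{thm}

The bound does not depend on the information flow or on the number of states and signals. Its first two terms reflect the time needed to notice that a rival has moved. The term $\Gamma$ reflects the deterrence that rare changes can provide.

\subsection{Sharpness}

\begin{thm}[Sharpness]\label{thm:lower}
In Example \ref{ex:entry} there is a constant $c>0$ such that, for every $\beta\in(0,1)$ and $h\in(0,1]$, some $\mu\in\DYN(G,S;h)$ has $R(\mu)\ge c\,\Phi(h,\beta)$.
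\end{thm}

Each term of (\ref{eq:Phi}) comes from its own equilibrium. In the first, firm 2 tracks a slowly moving state and firm 1 imitates it with a delay of order $\log(1/h)$. In the second, firm 2 reviews its reports about once every $H$ dates and enters if they look suspicious, which keeps firm 1 out of a profitable market. The theorem concerns orders of magnitude, and we have not tried to make $c$ large.

Together, the two theorems measure how far the dynamic predictions extend beyond the static ones.

\begin{cor}[Distance between predictions]\label{cor:dist}
Suppose that $q$ is identifying and has common support, and that $\BSE(G,S)$ is nonempty. The Hausdorff distance between $\DYN(G,S;h)$ and $\BSE(G,S)$ is at most $C'\Phi(h,\beta)$, where $C'$ depends only on $(G,S,q)$. In Example \ref{ex:entry} it is at least $(c/3)\Phi(h,\beta)$, and as $\beta\to1$ it tends to zero if and only if (\ref{eq:threshold}) holds.
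\end{cor}

\section{Identification\label{sec:id}}

As in \citet{koh}, let markets with covariates $x\in\mathcal{X}$ play $(G^{x,\theta},S^{x})$, where $\mathcal{X}$ is finite and $\theta$ is a parameter with true value $\theta_{0}$. The analyst observes choice probabilities $\phi^{x}\in\Delta(\A)$. Koh's identified set $\Theta_{I}^{BSE}(S)$ consists of those $\theta$ for which every $\phi^{x}$ is the action marginal of an element of $\BSE(G^{x,\theta},S^{x})$.

\begin{cor}[Identified sets]\label{cor:id}
Suppose that $q$ is identifying and inconclusive, and that each $\phi^{x}$ is the action marginal of an element of $\DYN(G^{x,\theta_{0}},S^{x};h^{x})$.
\begin{enumerate}
\item If $h^{x}=0$ for all $x$, the sharp identified set based on $(\phi^{x})$ is $\Theta_{I}^{BSE}(S)$, whatever the values of $\beta$ and $q$.
\item In general, let $\bar{R}^{x,\theta}$ be the right side of (\ref{eq:upper}) for $G^{x,\theta}$ and $h^{x}$, or zero if $h^{x}=0$. At $\theta=\theta_{0}$ and for each $x$, the following linear system in a decision rule $\sigma$ and numbers $v_{i,t_{i},a}$ is feasible:
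\begin{gather*}
\sum_{\eps,t_{-i}}\psi^{x,\theta}(\eps)\pi^{x}(t|\eps)\sigma(a|\eps,t)\big[u_{i}^{x,\theta}(a_{i}',a_{-i},\eps)-u_{i}^{x,\theta}(a,\eps)\big]\le v_{i,t_{i},a}\quad\forall i,t_{i},a,a_{i}',\\
\sum_{t_{i},a}v_{i,t_{i},a}\le\bar{R}^{x,\theta}\quad\forall i,\qquad\sum_{\eps,t}\psi^{x,\theta}(\eps)\pi^{x}(t|\eps)\sigma(a|\eps,t)=\phi^{x}(a)\quad\forall a.
\end{gather*}
\end{enumerate}
\end{cor}

Part 2 defines an outer set. Turnover can be estimated from a transition matrix, but the analyst must supply bounds on $\beta$ and on the monitoring constants. The bound can be uninformative at turnover rates that look small. The transition probabilities and outcome shares that \citet{koh} reports for McDonald's and Burger King give $h\approx0.05$ per three-year period. With an annual discount factor of $0.95$, we have $H\approx7$ and $h\Gamma>1$. At these values, Theorem \ref{thm:upper} does not certify approximate stability from persistence alone.

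\section{Conclusion\label{sec:conclusion}}

When reports are identifying and inconclusive, Bayes stable equilibrium describes exactly the long-run outcomes of forward-looking play with zero turnover. Under common support, its worst-case error at turnover $h$ is of order $\Phi(h,\beta)$.

Two extensions are left open. We have taken news about the state to be exogenous, apart from what rivals' actions reveal. If firms also learn from their own profits, they have a motive to experiment. We have also ignored adjustment costs, which are a separate source of persistence.

\begin{thebibliography}{99}
\bibitem[Abreu et~al.(1991)]{amp} Abreu, D., P. Milgrom, and D. Pearce (1991): ``Information and Timing in Repeated Partnerships,'' \emph{Econometrica}, 59, 1713--1733.
\bibitem[Bergemann and Morris(2016)]{bm} Bergemann, D. and S. Morris (2016): ``Bayes Correlated Equilibrium and the Comparison of Information Structures in Games,'' \emph{Theoretical Economics}, 11, 487--522.
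\bibitem[Hardy et~al.(1952)]{hlp} Hardy, G. H., J. E. Littlewood, and G. P\'olya (1952): \emph{Inequalities}, 2nd ed., Cambridge University Press.
\bibitem[Hoeffding(1963)]{hoeffding} Hoeffding, W. (1963): ``Probability Inequalities for Sums of Bounded Random Variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.
\bibitem[Hoffman(1952)]{hoffman} Hoffman, A. J. (1952): ``On Approximate Solutions of Systems of Linear Inequalities,'' \emph{Journal of Research of the National Bureau of Standards}, 49, 263--265.
\bibitem[Jordan(1991)]{jordan} Jordan, J. S. (1991): ``Bayesian Learning in Normal Form Games,'' \emph{Games and Economic Behavior}, 3, 60--81.
\bibitem[Kalai and Lehrer(1993)]{kl} Kalai, E. and E. Lehrer (1993): ``Rational Learning Leads to Nash Equilibrium,'' \emph{Econometrica}, 61, 1019--1045.
\bibitem[Khasminskii and Zeitouni(1996)]{kz} Khasminskii, R. and O. Zeitouni (1996): ``Asymptotic Filtering for Finite State Markov Chains,'' \emph{Stochastic Processes and their Applications}, 63, 1--10.
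\bibitem[Koh(2023)]{koh} Koh, P. S. (2023): ``Stable Outcomes and Information in Games: An Empirical Framework,'' \emph{Journal of Econometrics}, 237, 105499; arXiv:2205.04990.
\bibitem[Liu(2020)]{liu} Liu, Q. (2020): ``Stability and Bayesian Consistency in Two-Sided Markets,'' \emph{American Economic Review}, 110, 2625--2666.
\bibitem[Magnolfi and Roncoroni(2023)]{magnolfi} Magnolfi, L. and C. Roncoroni (2023): ``Estimation of Discrete Games with Weak Assumptions on Information,'' \emph{Review of Economic Studies}, 90, 2006--2041.
\bibitem[Makris and Renou(2023)]{mr} Makris, M. and L. Renou (2023): ``Information Design in Multistage Games,'' \emph{Theoretical Economics}, 18, 1475--1509.
\bibitem[Matsushima(2004)]{matsushima} Matsushima, H. (2004): ``Repeated Games with Private Monitoring: Two Players,'' \emph{Econometrica}, 72, 823--852.
\bibitem[Minelli and Polemarchakis(2003)]{mp} Minelli, E. and H. Polemarchakis (2003): ``Information at Equilibrium,'' \emph{Economic Theory}, 21, 573--584.
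\bibitem[Pai et~al.(2014)]{pru} Pai, M. M., A. Roth, and J. Ullman (2014): ``An Anti-Folk Theorem for Large Repeated Games with Imperfect Monitoring,'' arXiv:1402.2801.
\bibitem[Pesce et~al.(2024)]{puy} Pesce, M., N. Urbinati, and N. C. Yannelis (2024): ``On the Limit Points of an Infinitely Repeated Rational Expectations Equilibrium,'' \emph{Economic Theory}, doi:10.1007/s00199-024-01576-7.
\bibitem[Radner(1979)]{radner79} Radner, R. (1979): ``Rational Expectations Equilibrium: Generic Existence and the Information Revealed by Prices,'' \emph{Econometrica}, 47, 655--678.
\bibitem[Radner(1985)]{radner85} Radner, R. (1985): ``Repeated Principal-Agent Games with Discounting,'' \emph{Econometrica}, 53, 1173--1198.
\bibitem[Sugaya and Wolitzky(2023)]{sw23} Sugaya, T. and A. Wolitzky (2023): ``Monitoring versus Discounting in Repeated Games,'' \emph{Econometrica}, 91, 1727--1761.
\bibitem[Sugaya and Wolitzky(2025)]{sw25} Sugaya, T. and A. Wolitzky (2025): ``Nonrecursive Dynamic Incentives: A Rate of Convergence Approach,'' \emph{Theoretical Economics}, 20, 1461--1520.
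\end{thebibliography}

\appendix
\part*{Appendix}

\section{Proofs\label{sec:proofs}}

\subsection{Proof of Theorem \ref{thm:main}\label{app:main}}

Fix a flow, an equilibrium and a player $i$. We construct play from $\omega$ and from uniform random variables $U_{n}$ and $V_{j,n}$, all mutually independent. Player $j$'s action at date $n$ is a function of her history and $V_{j,n}$. Reports are $y_{n}=\chi(a_{n},U_{n})$, where $\chi(a,U_{n})$ has distribution $q(\cdot|a)$ for each $a$. By perfect recall and Kuhn's theorem, deviations that remember past randomizations are also unprofitable.

A \emph{replacement} at date $n$ is an action $b_{n}\in\A_{i}$ that is a function of player $i$'s history at that date and of the action $a_{i,n}$ drawn by her strategy. Its gain is
\[
g_{n}\equiv\E\big[u_{i}(b_{n},a_{-i,n},\eps_{n})-u_{i}(a_{n},\eps_{n})\big].
\]
A rule $d$ is \emph{admissible} if $d(t_{i},a_{i},a_{-i})=d(t_{i},a_{i},a_{-i}')$ whenever $q_{i}(\cdot|a_{i},a_{-i})=q_{i}(\cdot|a_{i},a_{-i}')$. If $q$ is identifying, every rule is admissible.

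\begin{lem}[Learning]\label{lem:learn}
For every admissible $d$ and all $n\ge k\ge1$, there is a replacement at date $n$ such that
\[
R_{i,d}(\mu_{n})\le g_{n}+B\Big(\sum_{m=n-k+1}^{n}h_{m}+|\A|\rho^{k}\Big).
\]
\end{lem}

\begin{proof}
Let $\hat{a}_{-i}$ maximize $\prod_{m=n-k}^{n-1}q_{i}(y_{i,m}|a_{i,m},a_{-i}')$ over $a_{-i}'\in\A_{-i}$, with ties broken in a fixed order. Set $b_{n}=d(t_{i,n},a_{i,n},\hat{a}_{-i})$. It suffices to bound $\Pr(b_{n}\ne d(t_{i,n},a_{n}))$ by the expression in parentheses.

Put $\bar{a}=a_{n-k}$ and $\bar{y}_{m}=\chi_{i}(\bar{a},U_{m})$ for $n-k\le m<n$. Given $\bar{a}$, these are $k$ independent draws from $q_{i}(\cdot|\bar{a})$. For any $a_{-i}'$ with $q_{i}(\cdot|\bar{a}_{i},a_{-i}')\ne q_{i}(\cdot|\bar{a})$, the likelihood ratio
\[
\Lambda=\prod_{m=n-k}^{n-1}\frac{q_{i}(\bar{y}_{m}|\bar{a}_{i},a_{-i}')}{q_{i}(\bar{y}_{m}|\bar{a})}
\]
satisfies $\Pr(\Lambda\ge1\mid\bar{a})\le\E[\Lambda^{1/2}\mid\bar{a}]\le\rho^{k}$. So all these ratios are below one, except with probability at most $|\A|\rho^{k}$. Also $a_{n-k}=\dots=a_{n}$, except with probability at most $\sum_{m=n-k+1}^{n}h_{m}$. When both events occur, the $\bar{y}_{m}$ are the actual reports, and so $q_{i}(\cdot|a_{i,n},\hat{a}_{-i})=q_{i}(\cdot|a_{n})$. Admissibility then gives $b_{n}=d(t_{i,n},a_{n})$.
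\end{proof}

\begin{lem}[Deterrence at one date]\label{lem:one}
If $q$ is inconclusive, then for every replacement at date $n$ and every integer $K\ge1$,
\[
g_{n}\le BH\Big(IL\sum_{m=n+1}^{n+K}h_{m}+\beta^{K}\Big).
\]
\end{lem}

\begin{proof}
Let player $i$ follow her strategy before date $n$, draw $a_{i,n}$ but play $b_{n}$ at date $n$, and play $a_{i,n}$ at all later dates. Construct the resulting path $(a_{m}',y_{m}')$ from the same $(\omega,U,V)$. Let $F$ be the event that $a_{m}\ne a_{n}$ for some $m\in\{n+1,\dots,n+K\}$, and let $F'$ be the event that $a_{m}'\ne a_{n}$ for some such $m$. Outside $F\cup F'$, the two paths give the same payoffs at these $K$ dates. Since the deviation is unprofitable,
\begin{equation}
g_{n}\le BH\big(\Pr(F)+\Pr(F')+\beta^{K}\big).\label{eq:FF}
\end{equation}

To bound $\Pr(F')$, fix $j\ne i$ and $\eta\in\mathcal{Y}_{j}$, and consider the following hypothetical history of player $j$. It agrees with her actual history up to and including her action at date $n$. Her report at date $n$ is $\eta$. At each date $m>n$, she sees her actual signals $(t_{j,m},z_{j,m})$, takes the action $a_{j,n}$, and receives the report $\chi_{j}(a_{n},U_{m})$. Let $F_{j}(\eta)$ be the event that her strategy, applied to this history with the draws $V_{j,m}$, prescribes an action other than $a_{j,n}$ at some date in $\{n+1,\dots,n+K\}$.

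If $F$ fails, the hypothetical history with $\eta=y_{j,n}$ is her actual history over these dates. Hence $F_{j}(y_{j,n})\subseteq F$. If $F'$ occurs, consider the first date $m>n$ with $a_{m}'\ne a_{n}$. Some $j\ne i$ has changed her action at $m$, and her history until then is the hypothetical one with $\eta=y_{j,n}'$. Hence $F'\subseteq\bigcup_{j\ne i}F_{j}(y_{j,n}')$.

The events $F_{j}(\eta)$ and the variables $a_{n}$ and $b_{n}$ are determined by random variables other than $U_{n}$. Integrating over $U_{n}$ first gives
\[
\Pr\big(F_{j}(y_{j,n}')\big)=\E\sum_{\eta}q_{j}(\eta|b_{n},a_{-i,n})\I\{F_{j}(\eta)\}\le L\,\E\sum_{\eta}q_{j}(\eta|a_{n})\I\{F_{j}(\eta)\}\le L\Pr(F).
\]
Therefore $\Pr(F)+\Pr(F')\le IL\Pr(F)\le IL\sum_{m=n+1}^{n+K}h_{m}$. Substitute this in (\ref{eq:FF}).
\end{proof}

We now prove the theorem.

\medskip\noindent\emph{Step 1: $\BSE(G,S)\subseteq\DYN(G,S;0)$ for every $q$.}
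Take $\mu\in\BSE(G,S)$. Draw $(\eps,t,a)$ from $\mu$ and set $(\eps_{n},t_{n})=(\eps,t)$ and $z_{i,n}=a$ for all $i$ and $n$. Let each player $i$ play $a_{i}$ after every history. Whatever player $i$ does, her rivals play $a_{-i}$, and her reports are independent of $\eps$ given $(t_{i},a)$. Her belief about $\eps$ therefore stays at $\mu(\cdot|t_{i},a)$. Since $R(\mu)=0$, the action $a_{i}$ is optimal at every date. This is an equilibrium with $h_{n}=0$ and $\mu_{n}=\mu$ for all $n$.

\medskip\noindent\emph{Step 2: the reverse inclusion.}
Suppose that $q$ is inconclusive. Let $\mu$ be a long-run prediction of an equilibrium with turnover at most $h$. Like each $\mu_{n}$, it has marginal $\psi\pi$. Combine Lemmas \ref{lem:learn} and \ref{lem:one}, average over $k\le n<N$, and let $N\to\infty$ along a subsequence that defines $\mu$. Because $R_{i,d}$ is linear, for every admissible $d$ and all $k,K\ge1$,
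\begin{equation}
R_{i,d}(\mu)\le B\big(kh+|\A|\rho^{k}\big)+BH\big(ILKh+\beta^{K}\big).\label{eq:basic}
\end{equation}
If $h=0$, letting $k,K\to\infty$ gives $R_{i,d}(\mu)\le0$. If $q$ is also identifying, this holds for all rules, so $\mu\in\BSE(G,S)$.

\medskip
For necessity we use games with one state and trivial baseline signals. In such a game, Bayes stable equilibria put weight only on pure Nash profiles. We adopt the convention $\beta^{\infty}=0$.

\medskip\noindent\emph{Step 3: $q$ must be identifying.}
Suppose that $q_{j}(\cdot|a_{j},a_{-j})=q_{j}(\cdot|a_{j},a_{-j}')$ with $a_{-j}\ne a_{-j}'$. Give all players other than $j$ a payoff of zero. Player $j$ gets zero from $a_{j}$. From any other action she gets $1-\beta$ against $a_{-j}'$ and $-1$ against every other profile. Her rivals observe a fair coin that she does not see, and according to its outcome they play $a_{-j}$ forever or $a_{-j}'$ forever. She always plays $a_{j}$.

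For any alternative strategy of $j$, let $\tau$ be the first date at which she does not play $a_{j}$. Until then her reports have the same law under both outcomes of the coin, so $\tau$ does too. Her expected payoff is at most $-\E\beta^{\tau}$ against $a_{-j}$ and at most $\E\beta^{\tau}$ against $a_{-j}'$. The profile is thus an equilibrium with zero turnover. It puts probability $1/2$ on $(a_{j},a_{-j}')$, which is not a Nash profile.

\medskip\noindent\emph{Step 4: $q$ must be inconclusive.}
Suppose that it is not. Changing the actions of a player's rivals one at a time, we find players $i\ne j$, a profile $a$, an action $a_{i}'$ and a report $\eta$ with $q_{j}(\eta|a)=0$ and $p\equiv q_{j}(\eta|a_{i}',a_{-i})>0$. Let
\[
u_{i}(\tilde{a})=\beta p\,\I\{\tilde{a}_{i}=a_{i}'\}-\I\{\tilde{a}_{j}\ne a_{j}\},
\]
and let all other payoffs be zero. Every player always takes her component of $a$, except that $j$ moves permanently to another action once she has received $\eta$. On the path, $a$ is played forever and $i$ earns zero.

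For any alternative strategy of $i$, let $\tau$ be the first date at which she plays $a_{i}'$. The first term of $u_{i}$ contributes at most $\beta pH\,\E\beta^{\tau}$. At date $\tau$, either $j$ has already moved or she receives $\eta$ with probability $p$. So the second term costs at least $\beta pH\,\E\beta^{\tau}$. This is an equilibrium with zero turnover, and $a$ is not a Nash profile. $\square$

\medskip
For myopic players, $g_{n}\le0$ holds by definition. Lemma \ref{lem:learn} alone then gives Step 2 for every identifying $q$, and the strategies in Step 1 are myopically optimal.

\subsection{Proof of Corollary \ref{cor:ree}}

For part 1, combine Lemmas \ref{lem:learn} and \ref{lem:one} and let $n\to\infty$ with $k$ and $K$ fixed. This gives $\limsup_{n}R(\mu_{n})\le B|\A|\rho^{k}+BH\beta^{K}$. Hence $R(\mu_{n})\to0$, and the claim follows from the continuity of $R$. If actions are eventually constant almost surely, then $h_{n}\to0$ by dominated convergence.

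For part 2, under a closed flow $a_{n}$ is a function of $t$, the process $z$, and $(U,V)$. It is therefore independent of $\eps$ given $t$, so $\mu_{n}(\eps,t,a)=\psi(\eps)\pi(t|\eps)\delta_{n}(a|t)$ for some $\delta_{n}:\T\to\Delta(\A)$. Distributions of this form make up a compact convex set, which thus contains every long-run prediction. By Theorem \ref{thm:main}, predictions with zero turnover have zero regret, so they lie in $\REE(G,S)$. Conversely, if $\mu\in\REE(G,S)$, the flow in Step 1 above is closed. $\square$

\subsection{Proof of Theorem \ref{thm:coarse}}

The admissible rules are those that depend only on $(t_{i},a_{i},f_{i}(a_{-i}))$, so necessity follows from (\ref{eq:basic}) with $h=0$.

Conversely, draw $(\eps,t,a)$ from $\mu$ and use the constant flow with $z_{i}=(a_{i},f_{i}(a_{-i}))$. Let each $i$ always play $a_{i}$. For every action that $i$ might take, the law of her report depends on $a_{-i}$ only through $f_{i}(a_{-i})$, which she knows. Her belief about $(\eps,a_{-i})$ therefore stays at $\mu(\cdot|t_{i},z_{i})$ under any strategy. The assumed inequalities make $a_{i}$ optimal at this belief. So this is an equilibrium with zero turnover and prediction $\mu$. $\square$

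\subsection{Proof of Theorem \ref{thm:upper}}

Define $\varphi(p)\equiv p\min\{H,\log(2/p)\}^{1/2}$ on $(0,1]$ and $\varphi(0)=0$. The derivative of $p\sqrt{\log(2/p)}$ is $\sqrt{w}-1/(2\sqrt{w})$, where $w=\log(2/p)>1/2$. This is positive and decreasing in $p$. Hence $\varphi$ is continuous, increasing and concave.

\begin{lem}[Deterrence on average]\label{lem:avg}
Suppose that $q$ has common support and that turnover is at most $h$. For every sequence of replacements $(b_{n})_{n\ge0}$,
\[
\limsup_{N}\frac{1}{N}\sum_{n<N}g_{n}\le B\bar{L}H^{3/2}\varphi(h).
\]
\end{lem}

\begin{proof}
Let $\mathcal{F}_{n}$ be generated by the whole of $\omega$ and by $(a_{0},y_{0},\dots,a_{n-1},y_{n-1},a_{n})$. Put
\[
\xi_{n}\equiv1-\frac{q(y_{n}|b_{n},a_{-i,n})}{q(y_{n}|a_{n})}\in[1-\bar{L},1].
\]
Then $\xi_{n}$ is $\mathcal{F}_{n+1}$-measurable, and common support gives $\E[\xi_{n}|\mathcal{F}_{n}]=0$.

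For a given $n$, let player $i$ draw $a_{i,n}$, play $b_{n}$, and then follow her strategy as though she had played $a_{i,n}$. Consider the joint law of $\omega$, the drawn actions and the reports. The deviation changes only the transition that generates $y_{n}$, so this law has density $1-\xi_{n}$ with respect to the equilibrium law. Since the deviation is unprofitable,
\[
g_{n}\le\sum_{l>n}\beta^{l-n}\E\big[\xi_{n}u_{i}(a_{l},\eps_{l})\big]=\sum_{l>n}\beta^{l-n}\E\big[\xi_{n}\big(u_{i}(a_{l},\eps_{l})-u_{i}(a_{n},\eps_{l})\big)\big].
\]
The equality holds because $u_{i}(a_{n},\eps_{l})$ is $\mathcal{F}_{n}$-measurable. Define
\[
W_{m}\equiv\sum_{l\ge m}\beta^{l-m}\big(u_{i}(a_{m},\eps_{l})-u_{i}(a_{m-1},\eps_{l})\big),\qquad\text{so that}\quad|W_{m}|\le BH\,\I\{a_{m}\ne a_{m-1}\}.
\]
Telescoping gives $g_{n}\le\sum_{m>n}\beta^{m-n}\E[\xi_{n}W_{m}]$. Summing over $n<N$,
\begin{equation}
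\sum_{n<N}g_{n}\le\sum_{m\ge1}\E[W_{m}M_{m}],\qquad M_{m}\equiv\sum_{n<\min\{m,N\}}\beta^{m-n}\xi_{n}.\label{eq:WM}
\end{equation}
All these series converge absolutely. For $m>N$ we have $|M_{m}|\le\bar{L}H\beta^{m-N}$, so these terms contribute at most $B\bar{L}H^{3}$ in total.

Now let $m\le N$. We have $|M_{m}|\le\bar{L}H$. For a second bound we use the lemma of \citet{hoeffding}: a mean-zero variable $\xi$ with values in an interval of length $\bar{L}$ satisfies $\E e^{\lambda\xi}\le e^{\lambda^{2}\bar{L}^{2}/8}$ for all real $\lambda$. Apply it conditionally to each term of $\pm M_{m}$. Since $\sum_{n<m}\beta^{2(m-n)}\le H$, we get $\E e^{\lambda|M_{m}|}\le2e^{\lambda^{2}\bar{L}^{2}H/8}$. If $h_{m}>0$, Jensen's inequality gives, for every $\lambda>0$,
\[
\E\big[|M_{m}|\,\big|\,a_{m}\ne a_{m-1}\big]\le\frac{1}{\lambda}\log\frac{\E e^{\lambda|M_{m}|}}{h_{m}}\le\frac{\log(2/h_{m})}{\lambda}+\frac{\lambda\bar{L}^{2}H}{8}.
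\]
The minimum of the right side is $\bar{L}\sqrt{H\log(2/h_{m})/2}$. The two bounds together give $\E[W_{m}M_{m}]\le B\bar{L}H^{3/2}\varphi(h_{m})$, which also holds if $h_{m}=0$. Divide (\ref{eq:WM}) by $N$ and use that $\varphi$ is concave, increasing and continuous.
\end{proof}

To prove the theorem, take $k=\lceil\log(|\A|/h)/\log(1/\rho)\rceil$. Then
\[
kh+|\A|\rho^{k}\le h\Big(2+\frac{\log(|\A|/h)}{\log(1/\rho)}\Big).
\]
For the first claim, take $K=\lceil H\log(2/h)\rceil$ in (\ref{eq:basic}). Then $\beta^{K}\le e^{-K/H}\le h/2$. Since $IL\ge2$,
\[
ILKh+\beta^{K}\le ILh\big(H\log(2/h)+5/4\big)\le3ILhH\log(2/h).
\]
For the second claim, use the replacements of Lemma \ref{lem:learn} for $n\ge k$, and $b_{n}=a_{i,n}$ for $n<k$. Average the inequality of Lemma \ref{lem:learn} over dates and apply Lemma \ref{lem:avg}. This gives
\[
R_{i,d}(\mu)\le B\big(kh+|\A|\rho^{k}\big)+B\bar{L}H^{3/2}\varphi(h)
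\]
for all $i$ and $d$, as required. The bound in terms of $\Phi$ follows because also $R(\mu)\le B$. $\square$

\subsection{Proof of Theorem \ref{thm:lower}}

We first construct a test that rarely rejects an obedient firm but responds to every number of deviations.

\begin{lem}[Review test]\label{lem:test}
Let $K\ge36$ be a multiple of $6$, let $0<p\le e^{-19}$, and put $s^{*}\equiv\min\{K/6,\sqrt{K\log(1/p)/19}\}$. For an integer $r$, let $P(k)$ be the probability that the sum of independent $\mathrm{Bin}(k,2/3)$ and $\mathrm{Bin}(K-k,1/3)$ variables is at least $r$. There are $r$ and $\lambda\in(0,1]$ such that $\lambda P(0)=p$ and
\[
\lambda\big(P(k)-P(0)\big)\ge\frac{k}{6K}\min\{1,s^{*}p\},\qquad k=1,\dots,K.
\]
\end{lem}

\begin{proof}
\emph{The threshold.} Note that $s^{*}\ge\sqrt{K}$. Let $X\sim\mathrm{Bin}(K,1/3)$ and $X'\sim\mathrm{Bin}(K,1/3+2s^{*}/K)$. By Chebyshev's inequality, $\Pr(X'\ge K/3+s^{*})\ge3/4$. The likelihood ratio of $X'$ with respect to $X$ has second moment $(1+18s^{*2}/K^{2})^{K}\le e^{18s^{*2}/K}$. By the Cauchy--Schwarz inequality,
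\[
\Pr(X\ge K/3+s^{*})\ge\tfrac{9}{16}e^{-18s^{*2}/K}\ge e^{-19s^{*2}/K}\ge p.
\]
Let $r$ be the largest integer with $r\le K/2$ and $\Pr(X\ge r)\ge p$. Since $\lceil K/3+s^{*}\rceil$ has both properties, $s\equiv r-K/3\ge s^{*}$. Set $\lambda=p/P(0)$. Chebyshev's inequality gives $P(0)\le2K/(9s^{2})\le2/9$ and $1-P(K)\le8/K\le2/9$. Therefore
\begin{equation}
P(K)-P(0)\ge1/2.\label{eq:total}
\end{equation}

Suppose that $r<K/2$. Then $\Pr(X\ge r+1)<p$, and $\Pr(X=r)/\Pr(X=r+1)=2(r+1)/(K-r)\le2$. So $P(0)\le3p$. If instead $r=K/2$, then $s=K/6$ and $P(0)\le4/(3s)$. In both cases,
\begin{equation}
\lambda\ge\min\{1,sp\}/3.\label{eq:lambda}
\end{equation}

\emph{The first increment.} Put $e_{k}\equiv P(k+1)-P(k)$ for $0\le k<K$. The likelihood ratio of a $\mathrm{Bernoulli}(2/3)$ variable with respect to a $\mathrm{Bernoulli}(1/3)$ variable is $1+\frac{3}{2}(y-\frac{1}{3})$ at $y\in\{0,1\}$. By symmetry among the $K$ summands of $X$,
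\begin{equation}
e_{0}=\frac{3}{2K}\E\big[(X-K/3)\I\{X\ge r\}\big]\ge\frac{3sP(0)}{2K}.\label{eq:first}
\end{equation}

\emph{The other increments.} Take a binary string of length $K-1$ with $k$ ones, flip each entry independently with probability $1/3$, and let $X_{k}$ count the ones in the result. Then $e_{k}=\frac{1}{3}\Pr(X_{k}=r-1)>0$. The transition matrix between strings is symmetric, so
\[
\binom{K-1}{k}\Pr(X_{k}=r-1)=\binom{K-1}{r-1}\Pr(X_{r-1}=k).
\]
Newton's inequalities \citep[Theorem 51]{hlp} state that if a polynomial $\sum_{k=0}^{m}c_{k}w^{k}$ has positive coefficients and only real roots, then $c_{k}/\binom{m}{k}$ is log-concave in $k$. The generating function of $X_{r-1}$ is a product of $K-1$ linear factors with positive coefficients. Hence $(e_{k})$ is log-concave, and so single-peaked.

Fix $k\in\{1,\dots,K\}$. If $e_{k-1}\ge e_{0}$, each of $e_{0},\dots,e_{k-1}$ is at least $e_{0}$. If $e_{k-1}<e_{0}$, each of them is at least $e_{k-1}$ and every later term is at most $e_{k-1}$, so their average is at least the average of all $K$ terms. By (\ref{eq:total}) and (\ref{eq:first}),
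\[
\lambda\,\frac{P(k)-P(0)}{k}\ge\lambda\min\Big\{e_{0},\frac{1}{2K}\Big\}\ge\frac{\min\{3sp,\lambda\}}{2K}.
\]
The lemma follows from (\ref{eq:lambda}) and $s\ge s^{*}$.
\end{proof}

Below, $c_{1}$ and $c_{2}$ are positive absolute constants.

\medskip\noindent\emph{Step 1: delayed imitation.}
Let $\nu=h/49$. Let $(\eps_{n})$ be the stationary Markov chain that changes sign with probability $\nu$ at each date. Firm 2 observes $\eps_{n}$ and plays $a_{2,n}=\I\{\eps_{n}=1\}$. Firm 1 has no additional signal and plays $a_{1,n}=\I\{x_{n}>0\}$, where $x_{n}\equiv\E[\eps_{n}|y_{1,0},\dots,y_{1,n-1}]$. Its actions affect neither its reports nor its rival's play, so this is an equilibrium for every $\beta$.

We first bound turnover. Let $w_{n}=2y_{1,n}-1$. By Bayes' rule,
\[
x_{n}^{+}\equiv\E[\eps_{n}|y_{1,0},\dots,y_{1,n}]=\frac{x_{n}+w_{n}/3}{1+w_{n}x_{n}/3},\qquad x_{n+1}=(1-2\nu)x_{n}^{+}.
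\]
So firm 1 can change its action at date $n+1$ only if $|x_{n}|\le1/3$. Given its earlier reports, $w_{n}=\pm1$ with probabilities $(1\pm x_{n}/3)/2$. Thus $x_{n}^{+}$ has conditional mean $x_{n}$ and conditional variance $(1-x_{n}^{2})^{2}/(9-x_{n}^{2})$, which is at least $1/12$ when $|x_{n}|\le1/3$. It follows that
\[
\E x_{n+1}^{2}\ge\E(x_{n}^{+})^{2}-4\nu\ge\E x_{n}^{2}+\tfrac{1}{12}\Pr(|x_{n}|\le1/3)-4\nu.
\]
Summing gives $\sum_{n<N}\Pr(|x_{n}|\le1/3)\le12+48\nu N$. Adding the changes of firm 2, turnover is at most $49\nu=h$.

Next we bound regret. The rule $d(a)=a_{2}$ gives $R_{1,d}(\mu_{n})=\Pr(a_{1,n}\ne a_{2,n})$. Let $k=\lfloor\log_{4}(1/\nu)\rfloor\ge2$ and $n\ge k$. Condition on $\eps_{n-k}$ and on firm 1's reports before date $n-k$. Let $C_{0}$ and $C_{1}$ be the events that the state changes zero times and exactly once in the next $k$ transitions. Their probabilities are $(1-\nu)^{k}$ and $k\nu(1-\nu)^{k-1}$.

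Let $\alpha$ be the probability, given $C_{0}$, that $a_{1,n}\ne\I\{\eps_{n-k}=1\}$. The action $a_{1,n}$ is determined by $k$ further reports, and each string of these is at most $2^{k}$ times as likely under $C_{1}$ as under $C_{0}$. Given $C_{1}$, firm 1 therefore matches firm 2 at date $n$ with probability at most $2^{k}\alpha$. The conditional probability of a mismatch is at least
\[
(1-\nu)^{k-1}\big[(1-\nu)\alpha+k\nu(1-2^{k}\alpha)\big]\ge(1-\nu)^{k-1}k\nu\ge k\nu/2.
\]
Here we used $k2^{k}\nu\le4^{k}\nu/2\le1/2$ and $(1-\nu)^{k-1}\ge1-k\nu$. Every long-run prediction of this equilibrium thus satisfies
\begin{equation}
R(\mu)\ge k\nu/2\ge c_{1}h\log(2/h).\label{eq:lb1}
\end{equation}
If $H<e^{38}$, then $\Phi(h,\beta)$ is at most an absolute constant times $h\log(2/h)$, and we are done.

\medskip\noindent\emph{Step 2: rare punishment.}
Suppose that $H\ge e^{38}$. Choose a multiple $K$ of $6$ with $H\le K\le2H$, and let $p=\min\{hK,K^{-1/2}\}\le e^{-19}$. Take $s^{*}$, $r$ and $\lambda$ from Lemma \ref{lem:test}, and put $\gamma=\min\{1,s^{*}p\}/384$.

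Use a constant flow in which both firms see a signal $z\in\{-1,1\}$ that equals $\eps$ with probability $(1+\gamma)/2$ in each state. Then $\E[\eps|z]=\gamma z$. Firm 1 always plays $0$. If $z=-1$, firm 2 always plays $1$. If $z=1$, firm 2 divides time into blocks of $K$ dates and plays $0$ in the first block. If at least $r$ of its reports in a block equal $1$, then with probability $\lambda$ it plays $1$ throughout the next block. In all other cases it plays $0$ throughout the next block.

Firm 2 is indifferent, and firm 1 is clearly optimizing when $z=-1$. Let $z=1$, and consider any strategy of firm 1. Play is independent of $\eps$ given $z$, so each date of entry earns $\gamma$ in expectation. Firm 2's reports within a block affect neither the actions nor firm 1's reports until the block ends. Hence, conditional on firm 1 entering on $k$ dates of a block, firm 2 enters in the next block with probability $\lambda P(k)$. Discounted to the start of the current block, that entry costs firm 1
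\[
D=\beta^{K}(1-\beta^{K})H\ge H/32\ge K/64,
\]
because $1/16\le\beta^{2H}\le\beta^{K}\le e^{-1}$. Firm 1's gain from deviating is thus at most an expected discounted sum, over blocks, of terms of the form
\[
\gamma k-D\lambda\big(P(k)-P(0)\big)\le\gamma k-\frac{k}{384}\min\{1,s^{*}p\}=0.
\]
So the strategies form an equilibrium.

The profile changes only when $z=1$ and only between blocks. Given $z=1$, it changes at each boundary with probability at most $2p$. Turnover is therefore at most $p/K\le h$. Let $d$ tell firm 1 to enter at the profile $(0,0)$ and to keep its action otherwise. At every date after the first block, $R_{1,d}(\mu_{n})=(1-p)\gamma/2\ge\gamma/4$.

It remains to bound $\gamma$. If $p=K^{-1/2}$, then $s^{*}p\ge1$. Otherwise $p=hK$ and $K\le h^{-2/3}$. Then $p\le h^{1/3}$ and $h\le1/2$, so $\log(1/p)\ge\frac{1}{6}\log(2/h)$ and
\[
s^{*}p\ge hK^{3/2}\min\{K,\log(2/h)\}^{1/2}\big/\sqrt{114}.
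\]
In both cases the long-run prediction satisfies
\begin{equation}
R(\mu)\ge c_{2}\min\Big\{1,\ hH^{3/2}\min\{H,\log(2/h)\}^{1/2}\Big\}.\label{eq:lb2}
\end{equation}
The larger of the bounds (\ref{eq:lb1}) and (\ref{eq:lb2}) is at least $\frac{1}{2}\min\{c_{1},c_{2}\}\Phi(h,\beta)$. $\square$

\subsection{Proof of Corollary \ref{cor:dist}}

We have $\BSE(G,S)\subseteq\DYN(G,S;h)$ by Theorem \ref{thm:main}. By \citet{hoffman}, the distance from a point to the nonempty solution set of a finite linear system is at most a constant, depending only on the system, times the largest violation of a constraint. The set $\BSE(G,S)$ is defined by nonnegativity, the marginal $\psi\pi$, and the inequalities $R_{i,d}\le0$. An element $\mu$ of $\DYN(G,S;h)$ violates only the last group, and by at most $R(\mu)$. The upper bound now follows from Theorem \ref{thm:upper}.

In Example \ref{ex:entry}, $B=3$, and always playing $(0,0)$ is a Bayes stable equilibrium. For every $\mu'\in\BSE(G,S)$ we have $R(\mu)\le3\|\mu-\mu'\|_{1}$, so the lower bound follows from Theorem \ref{thm:lower}.

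Finally, let $H\to\infty$ and put $w=hH^{3/2}$, so that (\ref{eq:threshold}) reads $w\sqrt{\log H}\to0$. If $\Phi\to0$, then $w\to0$. Eventually $\min\{H,\log(2/h)\}\ge\log H$, and so $w\sqrt{\log H}\to0$. Conversely, if $w\sqrt{\log H}\to0$, then $h\to0$ and $w^{2}\log(2/h)=w^{2}\log(2/w)+\frac{3}{2}w^{2}\log H\to0$. Hence $\Phi\to0$. $\square$

\subsection{Proof of Corollary \ref{cor:id}}

Part 1 is Theorem \ref{thm:main} applied at each $(x,\theta)$. For part 2, write the prediction that generates $\phi^{x}$ as $\mu=\psi^{x,\theta_{0}}\pi^{x}\sigma$. Let $v_{i,t_{i},a}$ be the maximum over $a_{i}'$ of the left side of the first constraint. Then $\sum_{t_{i},a}v_{i,t_{i},a}=\max_{d}R_{i,d}(\mu)$. This is at most $\bar{R}^{x,\theta_{0}}$ by Theorem \ref{thm:upper} if $h^{x}>0$, and by Theorem \ref{thm:main} if $h^{x}=0$. $\square$

\end{document}
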